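# Asymptotic Sufficiency of Piecewise Polynomial Binning in Normal Regression With an Equally Spaced Design

Claude

*Autonomous unpublished manuscript*

Piecewise polynomial binning replaces $n$ regression observations by a fitted value and a residual mean square from each of $J$ bins. The information lost is measured here by Le Cam's deficiency. The design is equally spaced, the bins have equal size, and the errors are normal. The mean has Hölder smoothness $\alpha$, and the variance function has Hölder smoothness $\beta$ and is bounded away from 0. For all $\alpha$, $\beta$, and polynomial degrees, necessary and sufficient conditions are found for the loss to vanish. The residual mean squares can stand in for the true errors exactly when $J$ lies in an explicit window. The window is nonempty if and only if $\beta>(1+\sqrt{17})/8$ and $\alpha>(2\beta+1)/(8\beta+2)$. For joint inference on the mean and variance, degree 0 imposes a lower limit on $J$, degree 1 adds an upper limit, and higher degrees always fail. A lower bound on the size of an arbitrary lossless summary is also given.

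KEY WORDS: Adaptivity; Degrees of freedom; Heteroscedasticity; Le Cam deficiency; Variance function.

Large regression datasets are often condensed before they are smoothed. To analyze 20,000 simulated particle velocities, Ruppert, Wand, Holst, and Hössjer (1997), hereafter RWHH, cut the sample into 200 bins and fitted a quadratic in each. They kept the bin center, the fitted value there, and the residual mean square. They also proved that a smooth of squared residuals can have the same leading bias and variance as a smooth of the true squared errors. On this basis they recommended using ordinary bandwidth selectors for the variance function.

Pointwise bias and variance do not determine the behavior of a bandwidth selector, a confidence band, or a test for bimodality. The strongest form of the adaptivity claim is that *every* procedure using the true errors can be matched by one using the residual mean squares. Likewise, the strongest justification of binning is that every procedure using the raw data can be matched by one using the binned data.

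In this article we determine exactly when these statements hold, for normal errors, an equally spaced design, and a variance function bounded away from 0. Let $h$ be the rate-optimal bandwidth for the variance function. Two of the conditions are that the bin width be $o(h^{5/4})$ and that the number of observations per bin be large compared with $h^{-1/2}$. The second condition concerns the degrees of freedom spent on the mean. Correcting for them removes a bias but does not restore the information they carried.

Section 1 formulates the problem and Section 2 states the main results. Section 3 shows how far the reduction can be improved, and Section 4 gives examples. Proofs are in the Appendix.

## 1. FORMULATION

### 1.1 The Model and the Binned Data

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=(i-\tfrac12)/n,\qquad i=1,\ldots,n,$$

where the $\varepsilon_i\sim N(0,v(x_i))$ are independent. For $s>0$ and $r=\lceil s\rceil-1$, let $\mathcal H^s(L)$ contain the functions on $[0,1]$ whose derivatives of orders $0,\ldots,r$ are bounded by $L$ and satisfy $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$. Fix $\alpha,\beta>0$ and $L>1$, and put

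$$\Theta=\{(m,v):m\in\mathcal H^\alpha(L),\ v\in\mathcal H^\beta(L),\ v\ge1/L\}.$$

Fix a degree $p\ge0$. Let $n=Jk$ with $k\ge p+2$, and divide $[0,1]$ into $J$ equal bins with centers $t_j=(j-\frac12)/J$. In each bin, fit a polynomial of degree $p$ by least squares. Let $\bar y_j$ be its value at $t_j$, let $S_j$ be the residual sum of squares, and put $\bar v_j=S_j/d$, where $d=k-p-1$. The pair $(\bar y,\bar v)$ is the binned dataset of RWHH (sec. 3).

Limits are taken along any sequence of pairs $(J,k)$ with $J\to\infty$. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

### 1.2 Two Measures of Information Loss

A *randomization* is a Markov kernel $\mathcal K$ that does not depend on $(m,v)$. It may depend on $\alpha$, $\beta$, and $L$. Write $\mathcal L$ for the law of a random vector and $\mathrm{TV}\in[0,1]$ for total variation distance. The deficiency (Le Cam 1986) of a statistic $T$ relative to the raw data is

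$$\delta(T)=\inf_{\mathcal K}\sup_\Theta\mathrm{TV}\{\mathcal K\mathcal L(T),\mathcal L(Y)\}.$$

The deficiency of the residual mean squares relative to the true errors is

$$\delta_v=\inf_{\mathcal K}\sup_\Theta\mathrm{TV}\{\mathcal K\mathcal L(\bar v),\mathcal L(\varepsilon)\}.$$

Suppose that $\delta_v\to0$. Then any procedure based on $\varepsilon$ has a counterpart based on $\bar v$ whose risk differs by $o(1)$, uniformly over $\Theta$ and over all losses with values in $[0,1]$. The meaning of $\delta(T)\to0$, called asymptotic sufficiency, is analogous.

### 1.3 Other Work

Earlier results fall into three groups.

1. *Particular estimators and losses.* Fan and Yao (1998) developed the pointwise adaptivity of residual-based estimators. Wang, Brown, Cai, and Levine (2008) and Shen, Gao, Witten, and Han (2020) found minimax rates for $v$ under fixed and random designs. In both cases the known-mean rate is attainable when $\alpha\ge\beta/(4\beta+2)$. Aronow and Lopatto (2026) treated a constant variance under rough multivariate designs. Hall and Wand (1996) studied the accuracy of binned kernel estimators.

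2. *Equivalence of experiments.* Brown and Low (1996) treated known variances, and Brown and Zhang (1998) showed that smoothness above $1/2$ is needed. Rohde (2004) and Reiß (2008) used isometries to exploit higher smoothness. Grama and Nussbaum (1998) covered an unknown variance function with known mean. The closest work is Carter (2007), who gave sufficient conditions for a Gaussian process approximation when both functions are unknown. His conditions include Hölder smoothness above 1 for $\log v$.

3. *The value of additional observations.* See Mammen (1986), Low and Zhou (2007), and Axelrod, Garg, Han, Sharan, and Valiant (2024). The last authors showed that in many $K$-dimensional models a sample can be enlarged by a fraction of order $K^{-1/2}$, but no more. That principle underlies two of our conditions. Our lower bounds for them count wrongly estimated signs, as did Ray and Schmidt-Hieber (2018).

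We know of no earlier necessary and sufficient conditions for binned heteroscedastic data.

## 2. THEORY

Define

$$\kappa(s)=\max\left\{\frac1{2s},\frac5{8s+4}\right\},\qquad\gamma(\beta)=\frac{4\beta+1}{4\beta+2},\qquad\alpha_p=\min(\alpha,p+1).$$

The function $\kappa$ is decreasing, and its second branch is the larger when $s>2$.

### 2.1 The Variance Function

**Theorem 1.** In the setting of Section 1.1, $\delta_v\to0$ if and only if

$$J\gg n^{\kappa(\beta)},\qquad J\gg n^{1/(4\alpha_p)},\qquad J\ll n^{\gamma(\beta)}.\tag{1}$$

If any one of these relations holds in the reverse direction, then $\delta_v\to1$.

Comparing the exponents gives the following.

**Corollary 1.1.** For each $p$, some sequence $(J,k)$ gives $\delta_v\to0$ if and only if

$$\beta>\frac{1+\sqrt{17}}8\approx.640\qquad\text{and}\qquad\alpha>\frac{2\beta+1}{8\beta+2}.$$

*Remark 1.* The exponents can be explained as follows. Oscillations of $v$ inside a bin must be undetectable, which requires $nJ^{-2\beta}\to0$. The squared bias of the fitted mean must also be undetectable, which requires $nJ^{-4\alpha_p}\to0$.

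The other two conditions involve the $K\asymp n^{1/(2\beta+1)}$ features of $v$ that can just be estimated. Averaging over a bin discards a fraction of order $(K/J)^2$ of the information about each feature. Fitting the mean discards a fraction $(p+1)/k$. Both fractions must be $o(K^{-1/2})$.

*Remark 2.* The converse direction requires more than treating $v$ as constant on each bin. When $\beta>1$, (1) permits $J\ll\sqrt n$. The variation of $v$ inside the bins is then visible in the raw data, and it must be rebuilt from noisy neighboring bins without changing the noise distribution.

### 2.2 The Mean and Variance Functions Together

**Theorem 2.** In the setting of Section 1.1, let $s=\min(\alpha,\beta)$ and $\delta=\delta(\bar y,\bar v)$.

1. If $p=0$, then $\delta\to0$ if and only if $J\gg n^{\kappa(s)}$.
2. If $p=1$, then $\delta\to0$ if and only if $n^{\kappa(s)}\ll J\ll n^{\gamma(\beta)}$.
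3. If $p\ge2$, then $\delta\to1$.

In Parts 1 and 2, $\delta\to1$ if a required relation holds in the reverse direction.

**Corollary 2.1.** With $p=0$, some sequence $(J,k)$ gives asymptotic sufficiency if and only if $s>1/2$. With $p=1$, the condition is $s>(2\beta+1)/(4\beta+1)$.

*Remark 3.* There is no upper limit on $J$ when $p=0$ because the bin means retain the degree of freedom missing from $\bar v_j$. When $p=1$, the discarded slopes carry information about $v$. When $p\ge2$ and $v$ is constant, $\bar y_j$ has at least $9/4$ times the variance of the bin mean. Thus raising $p$ can widen the window for the variance function, in line with the advice of RWHH, but it never helps in Theorem 2.

*Remark 4.* When $J$ is exactly of a critical order, the theorems say that the deficiency stays away from 0. We do not compute its limit. Random designs and nonnormal errors are also outside our results.

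## 3. MOMENT BINNING

The exponent $5/(8s+4)$ and the upper limit on $J$ can both be removed by storing a few more numbers per bin. With $s=\min(\alpha,\beta)$, let $T^*$ consist of the $2\lceil s\rceil J$ sums

$$\sum_{x_i\in\text{bin }j}(x_i-t_j)^lY_i,\qquad\sum_{x_i\in\text{bin }j}(x_i-t_j)^lY_i^2,\qquad0\le l<s.$$

**Theorem 3.** Assume the model of Section 1.1 with $s>1/2$.

1. $\delta(T^*)=O(\sqrt n\,J^{-s})$.
2. If $T_n$ is any statistic taking at most $2^{b_n}$ values and $\delta(T_n)\to0$, then $b_n\gg n^{1/(2s)}$.

Thus no method that stores numbers to $O(\log n)$ bits can manage with $n^c$ numbers for any $c<1/(2s)$. The count of real numbers in $T^*$ attains this exponent for every $s>1/2$. The count in the RWHH reduction with $p=0$ attains it exactly when $s\le2$.

## 4. EXAMPLES

### 4.1 Smooth Functions

If $\alpha=\beta=2$, the window (1) is $n^{1/4}\ll J\ll n^{9/10}$ for every $p$.

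The turbulence analysis of RWHH used $p=2$ and a local cubic smoother for $v''$, which suggests taking $\alpha=3$ and $\beta=4$. The window is then $n^{5/36}\ll J\ll n^{17/18}$. At $n=20{,}000$ these powers are about 4 and 11,500, on either side of their $J=200$. This is only a rough guide, because constants are ignored and their data have a random design and $v(0)=0$.

### 4.2 Rough Functions

Let $\alpha=\beta=.6$, so that $v$ can be estimated at the known-mean rate. Binning with $p=0$ is asymptotically sufficient when $J\gg n^{5/6}$. With $p=1$ one would also need $J\ll n^{17/22}$, and $17/22<5/6$. Hence $\delta\to1$ for *every* choice of $J$. Fitting lines instead of constants changes the best attainable limiting deficiency from 0 to 1.

## APPENDIX: PROOFS OF THEOREMS

Constants $c$, $C$, and those implicit in $\lesssim$ do not depend on $n$, $J$, or the unknown functions. We write $\xi\approx\xi'$ if the total variation distance between the two laws tends to 0 uniformly in those functions. Randomizations preserve this relation. A randomization described only for positive inputs is extended arbitrarily. We pass to subsequences freely.

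The Hellinger distance $H$ dominates TV. Its square is jointly convex, subadditive over products, and bounded by the Kullback–Leibler (KL) and chi-squared divergences. If the eigenvalues of $\Sigma_0$ lie in $[c,C]$, the formula for the normal KL divergence gives

$$\mathrm{TV}\{N(\mu,\Sigma),N(\mu_0,\Sigma_0)\}\lesssim\|\mu-\mu_0\|+\|\Sigma-\Sigma_0\|_F.\tag{A.1}$$

Here $\|\cdot\|_F$ is the Frobenius norm. An unmarked matrix norm is the operator norm.

Put

$$K_s=\lceil n^{1/(2s+1)}\rceil,\qquad\rho_s=nJ^{-2s}+K_s^5J^{-4}.$$

Then $J\gg n^{\kappa(s)}$ is equivalent to $\rho_s\to0$, which forces $s>1/2$ and $J/K_s\to\infty$. Also, $J\ll n^{\gamma(\beta)}$ is equivalent to $K_\beta/k^2\to0$.

An *averaging rule* has the form $A_jf=\int f(t_j+u/J)\,d\nu(u)$, where $\nu$ is a known symmetric probability measure on $[-\frac12,\frac12]$. Evaluation at $t_j$ is one such rule.

### A.1 Distribution of the Binned Data

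**Lemma 1.** Parts (a)–(c) hold for $d\ge10$, and Part (d) holds for $d\ge1$.

(a) For $a>0$ and real $t$, $H^2(a\chi^2_d+t,\chi^2_d)\lesssim d(\log a)^2+t^2/d$.

(b) Let $W\sim N_d(\mu,\Sigma)$, where $\tau=\operatorname{tr}\Sigma/d\in[c,C]$, $\|\Sigma-\tau I\|\le\eta\le\tau/2$, and $\lambda=\|\mu\|^2\le Cd$. Then

$$H^2(\|W\|^2-t,\tau\chi^2_d)\lesssim\eta^2+\lambda/d+(\lambda-t)^2/d.$$

(c) With $c_d=\{1-2/(9d)\}^{-1}$,

$$H^2\{c_d(\chi^2_d/d)^{1/3},N(1,2/(9d))\}\lesssim d^{-2}.$$

(d) For the noncentral distribution, $H^2\{\chi^2_d(\lambda),\chi^2_d\}\lesssim\lambda^2/d$. If $\lambda\le d$, then also $H^2\{\chi^2_d(\lambda),(1+\lambda/d)\chi^2_d\}\lesssim d(\lambda/d)^3$.

*Proof.* (a) The Fisher information of $\chi^2_d$ is $d/2$ for log scale and $1/\{2(d-4)\}$ for location. Integrate the square root of the information along each path.

(b) Take $\tau=1$. Write $W=\mu+R\Sigma^{1/2}U$, with $R\sim\chi_d$ and $U$ independent and uniform on the sphere. Put $a=U'\Sigma U\in[\frac12,\frac32]$ and $b=\mu'\Sigma^{1/2}U$. Then

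$$\|W\|^2-t=a(R+b/a)^2+\lambda-t-b^2/a.$$

The location information of $R$ is $1+(d-1)/(d-2)\le3$. Given $U$, the squared distance is therefore at most a constant times

$$b^2+d(a-1)^2+\{(\lambda-t)^2+b^4\}/d.$$

Now average, using $Eb^2+Eb^4\lesssim\lambda/d$ and $E(a-1)^2=2\|\Sigma-I\|_F^2/\{d(d+2)\}$.

(c) This quantifies the approximation of Wilson and Hilferty (1931). Let $f$ be the density of $W=(\chi^2_d/d)^{1/3}$, and put $\sigma^2=2/(9d)$. Since $f(w)\propto w^{3d/2-1}e^{-dw^3/2}$,

$$(\log f)'(w)+\frac{w-1+\sigma^2}{\sigma^2}=\frac{(3d/2)(1-w)^3+w-1}{w}.$$

The right side has second moment $O(1/d)$, by $|1-w|\le|1-w^3|$ and the Cauchy–Schwarz inequality. The normal logarithmic Sobolev inequality (Gross 1975) bounds the KL divergence of $W$ from $N(1-\sigma^2,\sigma^2)$ by $\sigma^2/2$ times this moment. Multiplying the normal variable by $c_d$ makes its mean 1 and changes its variance by a factor $1+O(1/d)$, at a further cost $O(d^{-2})$.

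(d) Put $t=\lambda/d$. A $\chi^2_d(\lambda)$ variable is a sum of $d$ squares of independent draws from $\frac12N(\sqrt t,1)+\frac12N(-\sqrt t,1)$. The KL divergence of this mixture from $N(0,1)$ is at most $\log\cosh t\le t^2/2$. Its chi-squared divergence from $N(0,1+t)$ is

$$\frac{1+t}{2\sqrt{1+2t}}\{e^{t/(1+2t)}+e^{-t}\}-1=O(t^3).\qquad\square$$

Let $\Pi$ be the $k\times k$ hat matrix of a bin, and let a subscript $(j)$ denote the vector of values in bin $j$. Write $\bar y_j=w'Y_{(j)}$ and $Z_j=\bar y_j/\|w\|$. Let $\eta$ be the largest oscillation of $v$ over a bin, so that $\eta\lesssim J^{-\min(\beta,1)}$.

In an orthonormal basis of the residual space, $S_j=\|W_j\|^2$ for independent normal vectors $W_j$. In the notation of Lemma 1(b), their parameters are

$$\lambda_j=\|(I-\Pi)m_{(j)}\|^2\lesssim kJ^{-2\alpha_p},\qquad\tau_j=A_jv,\qquad\|\Sigma_j-\tau_jI\|\le\eta.\tag{A.2}$$

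The averaging rule here has the symmetric weights $(1-\Pi_{ii})/d$.

**Lemma 2.** Suppose that $J\eta^2\to0$. Up to $\approx$, the $Z_j$ may be taken to be independent normal variables, independent of $(S_j)$, with their original means and with variances $v(t_j)$. The variances may equally be taken to be $\tau_j$.

*Proof.* Because $(I-\Pi)w=0$, the covariance of $Z_j$ with $W_j$ has norm at most $\eta$. The variance of $Z_j$ is within $\eta$ of both $v(t_j)$ and $\tau_j$. Apply (A.1). $\square$

### A.2 Reconstruction Lemmas

Let $N_j$ be the union of those bins among $j-2,\ldots,j+2$ that exist. Let $e_j(f)$ be the uniform distance on $N_j$ from $f$ to the affine functions.

**Lemma 3.** Let $f\in\mathcal H^s(C)$, $\rho_s\to0$, and $K=K_s$. Suppose that independent variables with means $A_jf$ and variances $O(1/k)$ are observed for all $j$, for all even $j$, or for all odd $j$. There is a smooth estimate $\hat f$, linear in these variables, such that uniformly in $x$ and $j$,

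$$E\{\hat f(x)-f(x)\}^2\lesssim K/n,\qquad E\,e_j(\hat f-f)^2\lesssim\rho_s/n.$$

If $s>1$, then $E\sup_{N_j}|\hat f'-f'|^2\lesssim K^3/n$. If the variables are normal, then $E\|\hat f-f\|_\infty^2\lesssim K\log n/n$.

*Proof.* Take a smooth partition of unity $\psi_0,\ldots,\psi_K$, with $\psi_l$ supported in $I_l=[(l-1)/K,(l+1)/K]\cap[0,1]$ and $|\psi_l^{(r)}|\lesssim K^r$. Using the observed bins inside $I_l$, fit $A_jP$ by least squares over polynomials $P$ of degree less than $s$. Call the result $P_l$, and put $\hat f=\sum\psi_lP_l$.

After $I_l$ is rescaled to unit length, the normalized Gram matrix converges to a nonsingular matrix, because $J/K\to\infty$. Hence, if $f_l$ is the Taylor polynomial of $f$ at $l/K$,

$$E\sup_{I_l}|(P_l-f_l)^{(r)}|^2\lesssim K^{2r}(K^{-2s}+K/n)\lesssim K^{2r+1}/n.$$

Leibniz's rule applied to $\sum\psi_l(P_l-f)$ gives $E\sup_{N_j}|(\hat f-f)^{(r)}|^2\lesssim K^{2r+1}/n$ for integers $r<s$. For $s>2$, the case $r=2$ gives the bound on $e_j$.

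For $s\le2$, subtract a Taylor polynomial of $f$ at $t_j$ instead of $f$ itself. This polynomial is affine, so $E\sup_{N_j}|\hat f''|^2\lesssim K^5/n$. Combine this with $e_j(f)\lesssim J^{-s}$.

The last assertion follows from the bound on the maximum of $O(K)$ normal coefficients. $\square$

The next lemma undoes the averaging and restores lost degrees of freedom. It uses two half-samples in turn, a device found in Nussbaum (1996).

**Lemma 4.** Suppose that $\rho_\beta\to0$ and $K_\beta/k^2\to0$, and fix an integer $r\ge1$. Independent variables $S_j\sim(A_jv)\chi^2_d$ can be randomized, up to $\approx$, into independent variables $v(t_j)\chi^2_{d+r}$.

*Proof.* Put $v_j=v(t_j)$ and $b_j=A_jv-v_j$. By symmetry of the rule, $|b_j|\le b^*=CJ^{-\min(\beta,2)}$. Construct $\hat v$ by Lemma 3 from $S_j/d$ for even $j$. Let $\tilde v_j$ be $\hat v(t_j)$ truncated to $[1/L,L]$, and let $\hat b_j$ be $A_j\hat v-\hat v(t_j)$ truncated to $[-b^*,b^*]$. Then $|\hat b_j-b_j|\le2e_j(\hat v-v)$.

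For odd $j$, draw independent $Q_j\sim\chi^2_r$ and put

$$S_j^*=\frac{S_j}{1+\hat b_j/\tilde v_j}+\tilde v_jQ_j.$$

Condition on the even bins and the $Q_j$. By Lemma 1(a), the squared Hellinger distance from $S_j^*$ to $v_j\chi^2_d+v_jQ_j$ is at most a constant times

$$d\{e_j(\hat v-v)^2+b^{*2}(\tilde v_j-v_j)^2\}+(\tilde v_j-v_j)^2Q_j^2/d.$$

The expected sum over $j$ is $O(\rho_\beta+K_\beta b^{*2}+K_\beta/k^2)$, which tends to 0 because $K_\beta b^{*2}\lesssim\rho_\beta$.

Up to $\approx$, the odd variables now have the required law and are independent of the even ones. Construct a new $\hat v$ from the odd variables, using the evaluation rule in Lemma 3, and treat the even bins in the same way. $\square$

We next interpolate normal data. As in Rohde (2004) and Reiß (2008), the main ingredient is an isometry. Ours is local, so it nearly commutes with an unknown variance function, and a pilot estimate removes its bias.

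**Lemma 5.** Let $s>1$ and $\rho_s\to0$. There are matrices $\Gamma$ and $R$, not depending on $f$ or $g$, with the following property. Let $f\in\mathcal H^s(C)$ and $g\in\mathcal H^1(C)$ with $g\ge c$. Put $G=\operatorname{diag}\{g(x_i)\}$ and $G_J=\operatorname{diag}\{g(t_j)\}$. If $Z\sim N\{(\sqrt kA_jf)_j,G_J\}$ and $\zeta\sim N(0,G)$ are independent, then

$$\Gamma Z+R\zeta\approx N\{(f(x_i))_i,G\}.$$

*Proof.* Let $u_1,\ldots,u_k$ be the offsets $J(x_i-t_j)$ within a bin, and put $a^2=k^{-1}\sum u_i^2\le1/4$. Let $B_0$ and $B_1$ be the $n\times J$ matrices whose $j$th columns are supported on bin $j$, with entries $1/\sqrt k$ and $u_i/(a\sqrt k)$. Define

$$(\Delta z)_j=a(z_{j+1}-z_{j-1})/2\quad(1<j<J),\qquad(\Delta z)_1=(\Delta z)_J=0,$$

$$F=(I+\Delta'\Delta)^{-1/2},\qquad U=(B_0+B_1\Delta)F,\qquad R=I-UU'.$$

Then $U'U=I$. For a function $\phi$, put $z=(\sqrt kA_j\phi)_j$ and $D\phi=(\phi(x_i))_i-Uz$. Since $0\le1-(1+y)^{-1/2}\le y$ for $y\ge0$,

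$$\|D\phi\|\le\|(\phi(x_i))_i-(B_0+B_1\Delta)z\|+2\|\Delta'\Delta z\|.$$

The parts of these two vectors that belong to bin $j$ depend only on the restriction of $\phi$ to $N_j$. They vanish for affine $\phi$ if $3\le j\le J-2$, and for constant $\phi$ in all cases. Therefore

$$\|D\phi\|^2\lesssim k\sum_je_j(\phi)^2+kJ^{-2}\sum_{j\in\{1,2,J-1,J\}}\sup_{N_j}|\phi'|^2.$$

Construct $\hat f$ from $Z/\sqrt k$, and define the linear map $\Gamma$ by $\Gamma Z=UZ+D\hat f$. Then

$$\Gamma Z-(f(x_i))_i=U(Z-EZ)+D(\hat f-f).$$

By Lemma 3,

$$\|E\Gamma Z-(f(x_i))_i\|^2+\|(\Gamma-U)G_J^{1/2}\|_F^2=E\|D(\hat f-f)\|^2\lesssim\rho_s+(K_s/J)^3\to0.$$

By (A.1), it remains to show that $\|G-UG_JU'-RGR\|_F\to0$.

Put $\Lambda=GU-UG_J$. Direct calculation gives

$$G-UG_JU'-RGR=\Lambda U'+U\Lambda'R.$$

Because $g$ is Lipschitz, the matrices $GB_0-B_0G_J$, $GB_1-B_1G_J$, and $G_J\Delta-\Delta G_J$ have norm $O(1/J)$. So does $G_JF-FG_J$, by the power series for $F$ and the bound $\|\Delta'\Delta\|\le1/4$. Thus $\|\Lambda\|_F\le\sqrt J\|\Lambda\|\lesssim J^{-1/2}$. $\square$

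**Lemma 6.** If $\rho_\beta\to0$, then independent variables $S_j\sim v(t_j)\chi^2_k$ can be randomized, up to $\approx$, into $\varepsilon$.

*Proof.* Multiplying each $\sqrt{S_j}$ by an independent uniform unit vector gives $N(0,v(t_j)I_k)$. By (A.1), this suffices if $nJ^{-2\min(\beta,1)}\to0$. We may therefore assume that $\beta>1$ and $J=O(\sqrt n)$.

Put $f=v^{1/3}$ and $g=2f^2/9$. Because $J/k^2\to0$, Lemma 1(c) lets us treat the variables $\sqrt k\,c_k(S_j/k)^{1/3}$ as the vector $Z$ of Lemma 5, with the evaluation rule.

Suppose for the moment that $\zeta$ is available. Divide the design into $J_2\asymp n^{3/5}$ consecutive cells of sizes $k_l\asymp n^{2/5}$, and choose a point $y_l$ in each. Average $\Gamma Z+R\zeta$ over each cell. By Lemma 5, (A.1), and $n/J_2^2\to0$, these averages are, up to $\approx$, independent $N\{f(y_l),g(y_l)/k_l\}$ variables.

Since $\sum k_l^{-2}\to0$, inverting the transformation in Lemma 1(c) gives independent variables $v(y_l)\chi^2_{k_l}$. Uniform directions then give $\varepsilon$, again because $n/J_2^2\to0$.

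It remains to dispense with $\zeta$. Estimate $f$ from $Z$ by Lemma 3, truncate to $[L^{-1/3},L^{1/3}]$, and put $\hat g=2\hat f^2/9$. Draw $\hat\zeta$ with variances $\hat g(x_i)$. Given $Z$, the cell averages of $R\zeta$ and $R\hat\zeta$ are centered normal vectors of dimension $J_2$. Their covariance matrices satisfy

$$(1-e)\Sigma\le\hat\Sigma\le(1+e)\Sigma,\qquad e=\|\hat g/g-1\|_\infty.$$

Standardize on the range of $\Sigma$ and apply (A.1). The distance between the two laws is $O(e\sqrt{J_2})$, and $J_2Ee^2\lesssim n^{3/5-2/3}\log n\to0$. $\square$

### A.3 Sufficiency in Theorems 1 and 2

*Theorem 1.* Assume (1). By Lemma 4 with $r=p+1$ and Lemma 6, it is enough to show that the $S_j$ are, up to $\approx$, independent $(A_jv)\chi^2_d$ variables for some averaging rule.

If $nJ^{-2\min(\beta,1)}\to0$, use (A.1) to replace $v$ by $v(t_j)$ on each bin. Lemma 1(d) removes the noncentralities at a total squared Hellinger cost $O(\sum\lambda_j^2/d)=O(nJ^{-4\alpha_p})$.

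Otherwise we may assume that $\beta>1$ and $J=O(\sqrt n)$. Lemma 1(b) with $t=0$, together with (A.2), gives a total cost of order

$$J^{-1}+J^{1-2\alpha_p}+nJ^{-4\alpha_p}.$$

This tends to 0, because $J^{1-2\alpha_p}\lesssim(nJ^{-4\alpha_p})^{1/2}$.

*Theorem 2.* Here $p\le1$, so $\bar y_j$ is the bin mean. Both $\rho_\alpha$ and $\rho_\beta$ tend to 0.

If $nJ^{-2\min(s,1)}\to0$, replace $m$ and $v$ by their values at the bin centers. In the resulting model the bin means and the sums of squares about them are sufficient. This settles $p=0$. For $p=1$, the $S_j$ are independent of the means, and Lemma 4 with $r=1$ supplies the missing degree of freedom.

Otherwise we may assume that $s>1$ and $J=O(\sqrt n)$. By Lemma 2, take $Z$ to be independent of $(S_j)$. Construct $\hat m$ from $Z$, and put

$$\hat\lambda_j=\min\{\|(I-\Pi)\hat m_{(j)}\|^2,\ CkJ^{-2}\},$$

where $C$ is large enough that $\lambda_j\le CkJ^{-2}$. Then $|\hat\lambda_j-\lambda_j|\lesssim kJ^{-2}\sup_{N_j}|\hat m'-m'|$.

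Apply Lemma 1(b) conditionally on $Z$, with $t=\hat\lambda_j$. The expected total cost is $O(J^{-1}+K_\alpha^3J^{-4})=o(1)$. Thus, up to $\approx$, the variables $S_j-\hat\lambda_j$ are independent $\tau_j\chi^2_d$ variables and are independent of $Z$.

Since $K_\beta/k^2\lesssim K_\beta/n\to0$, Lemmas 4 and 6 turn them into a copy $\zeta$ of $\varepsilon$ that is independent of $Z$. Lemma 5 with $f=m$ and $g=v$ now yields $Y$. $\square$

### A.4 Necessity in Theorems 1 and 2

The next lemma applies to either deficiency. The *target* is $Y$ or $\varepsilon$, as appropriate.

**Lemma 7.** (a) Suppose that the laws of the reduced data under $M\ge2$ parameter values are within $o(1)$ of each other, with $M$ fixed. If two of the target laws stay apart in TV, the deficiency stays away from 0. If all pairwise target distances tend to 1, its lower limit is at least $1-1/M$.

(b) Let parameters be indexed by $\omega\in\{-1,1\}^K$, with $K\to\infty$. Suppose that the target consists of $K$ independent copies of a binary experiment, the $l$th governed by $\omega_l$, together with independent ancillary data. Suppose that the same is true of the reduced data, up to $\approx$. Let $\pi_0$ and $\pi_1$ be the respective Bayes errors for one uniformly distributed sign, with $\pi_0\ge c$. If $\sqrt K(\pi_1-\pi_0)\ge c$, the deficiency stays away from 0. If $\sqrt K(\pi_1-\pi_0)\to\infty$, the deficiency tends to 1.

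*Proof.* (a) The outputs of any randomization are all within $o(1)$ of one law. The first claim follows from the triangle inequality. For the second, choose disjoint events on which the $M$ targets concentrate. That law gives one of them probability at most $1/M$.

(b) Under the uniform prior, the signs are independent given the data. The number of signs missed by any rule based on the reduced data is therefore stochastically at least $\mathrm{Bin}(K,\pi_1)$, up to $o(1)$. The Bayes rule for the target misses $\mathrm{Bin}(K,\pi_0)$ signs. Applying this rule after a randomization shows that the deficiency is at least

$$\sup_t\,[P\{\mathrm{Bin}(K,\pi_1)>t\}-P\{\mathrm{Bin}(K,\pi_0)>t\}]-o(1).$$

The central limit theorem completes the proof. $\square$

We also need the Bayes error for $N$ independent centered normal variables with variances $1+\theta_i$ against $1-\theta_i$. Suppose that $\max|\theta_i|\lesssim N^{-1/2}$ and $b^2=\frac12\sum\theta_i^2\asymp1$. The log likelihood ratio has mean $\pm2b^2+O(N^{-1/2})$ and variance $4b^2+O(N^{-1/2})$. By the Berry–Esseen theorem, the Bayes error is

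$$\Phi(-b)+O(N^{-1/2}).\tag{A.3}$$

In the following steps, $s$ denotes $\alpha$ when the mean is perturbed and $\beta$ when the variance is perturbed. We may assume that $k$ is constant or tends to infinity.

*Step 1: Oscillation within bins.* Let $\psi(u)=u\exp\{-1/(1-4u^2)\}$ for $|u|<\frac12$, and let $\psi=0$ elsewhere. Then $k^{-1}\sum\psi(u_i)^2\ge c$ for all $k\ge2$. Put

$$f_\omega(x)=cJ^{-s}\sum_j\omega_j\psi\{J(x-t_j)\},\tag{A.4}$$

and take $(m,v)=(f_\omega,1)$ or $(0,1+f_\omega)$. These lie in $\Theta$ for small $c$.

Reversing the order of the observations in bin $j$ changes the sign of $\omega_j$ and leaves $\bar y_j$ and $\bar v_j$ unchanged. The law of the binned data is therefore free of $\omega$.

For fixed $M$, choose $M$ sign vectors that differ pairwise in at least $J/(2M)$ places. The Hellinger affinities of their raw laws are at most $\exp(-cnJ^{-2s}/M)$. By Lemma 7(a), the deficiency stays away from 0 if $nJ^{-2s}$ does, and it tends to 1 if $nJ^{-2s}\to\infty$. The variance version applies to both theorems.

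*Step 2: Bias mistaken for variance.* This step concerns Theorem 1 and uses an idea of Wang et al. (2008). If $\alpha\ge p+1$, take $m_0(x)=cx^{p+1}$. Otherwise take $m_0(x)=cJ^{-\alpha}\psi_0(Jx)$, with $\psi_0$ smooth and 1-periodic. When $k\to\infty$, use $\psi_0(u)=\sin2\pi u$. When $k$ is constant, choose $\psi_0$ so that its values at the design points of a bin do not lie on a polynomial of degree $p$.

In every case the noncentrality $\lambda$ is the same in all bins, and $\lambda/d\ge cJ^{-2\alpha_p}$. Given $0\le b\le cJ^{-2\alpha_p}$, shrink $m_0$ so that $\lambda/d=b$, and take $v\equiv1-b$. By Lemma 1(d), the law of $(S_j)$ is within squared Hellinger distance $O(nb^3)$ of that of independent $\chi^2_d$ variables.

If $nJ^{-4\alpha_p}$ stays away from 0, apply Lemma 7(a) to $b=0$ and $b=c/\sqrt n$. If it tends to infinity, use $b=la_n/\sqrt n$ for $l=1,\ldots,M$, with $a_n\to\infty$ slowly. This shows that $\delta_v\to1$.

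*Step 3: Features at the limit of detection.* By Step 1, we may assume that $nJ^{-2s}=O(1)$. Then $s\ge1/2$, and $q=\lfloor J/K\rfloor\to\infty$, where $K=K_s$.

Fix an integer $r$ with $2r>s+1$. Let $\phi(y)=\sin^{2r}\pi y$ on $[0,1]$, and let $\phi=0$ elsewhere. Put

$$\phi_l(x)=\phi(Jx/q-l+1),\qquad f_\omega=\theta\sum_{l=1}^K\omega_l\phi_l,\qquad\theta=cK^{-s}.$$

Each bump occupies $q$ whole bins, and $\theta^2qk\asymp1$. On $[0,1]$, write $\phi(y)=\sum_{|h|\le r}a_he^{2\pi\mathrm ihy}$, where $a_1\ne0$. For $q>2r$, the discrete Parseval identity gives

$$Q=\frac{k\sum_j(A_j\phi_1)^2}{\sum_i\phi_1(x_i)^2}=\frac{\sum_h|a_h|^2\{\int\cos(2\pi hu/q)\,d\nu(u)\}^2}{\sum_h|a_h|^2}.$$

For both the bin mean and the rule in (A.2), $\int u^2d\nu\ge c$. For the latter rule, this holds as $k\to\infty$ because all weights are at most $1/d$. It holds for constant $k$ because a nonzero projection that annihilates constants has at least two nonzero diagonal entries. Consequently,

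$$1-Q\asymp q^{-2}.\tag{A.5}$$

*Step 4: Loss of information about the variance.* Take $(m,v)=(0,1+f_\omega)$, with $f_\omega$ from Step 3. Then $\eta\lesssim\theta/q$, so $J\eta^2\lesssim K^{1-2\beta}/q\to0$.

If $k\to\infty$, apply Lemmas 1(b) and 2. If $k$ is constant, then $n\eta^2\to0$ and (A.1) applies directly. In either case the reduced data are, up to $\approx$, sufficient statistics for $d'$ independent $N(0,\tau_j)$ observations in each bin. Here $d'=k-p-1$ in Theorem 1 and $d'=k-p$ in Theorem 2.

The values of $b^2$ in (A.3) for the reduced data and the target are in the ratio $Qd'/k$. Since $qk\asymp K^{2\beta}$, (A.5) gives

$$\sqrt K(\pi_1-\pi_0)\ge c\left\{\frac{K^{5/2}}{J^2}+(k-d')\frac{\sqrt K}k\right\}-CK^{1/2-\beta}.$$

If the expression in braces tends to infinity, Lemma 7(b) shows that the deficiency tends to 1. Suppose that it merely stays away from 0. By Step 1 we may assume that $nJ^{-2\beta}\to0$, so $\beta>1/2$ and the last term vanishes. The deficiency then stays away from 0.

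*Step 5: Loss of information about the mean.* This step concerns Theorem 2. Take $(m,v)=(f_\omega,1)$, with $f_\omega$ from Step 3. Then $\bar v$ is independent of $\bar y$, and its law is free of $\omega$. The Bayes errors are exactly $\Phi(-b_0)$ and $\Phi(-b_1)$, where

$$b_0^2=\theta^2\sum_i\phi_1(x_i)^2\asymp1,\qquad b_1^2=\theta^2\sum_j(w'\phi_{1(j)})^2/\|w\|^2.$$

For $p\le1$, we have $b_1^2/b_0^2=Q$. Hence $\sqrt K(\pi_1-\pi_0)\asymp K^{5/2}/J^2$, and Lemma 7(b) applies.

For $p\ge2$, we have $\sum w_i=1$ and $\sum w_iu_i^2=0$. The moments $\mu_r=k^{-1}\sum u_i^r$ satisfy

$$\frac{\mu_4}{\mu_2^2}=\frac{3(3k^2-7)}{5(k^2-1)}\le\frac95.$$

Apply the Cauchy–Schwarz inequality to $\sum w_i(1-\mu_2u_i^2/\mu_4)=1$. This gives $\|w\|^2\ge9/(4k)$. Since $\phi_1$ varies by $O(1/q)$ within a bin,

$$|w'\phi_{1(j)}|/\|w\|\le\sqrt k\{\tfrac23\phi_1(t_j)+C/q\}.$$

Summing squares over the $q$ bins of the bump gives $b_1/b_0\le2/3+o(1)$. Lemma 7(b) shows that $\delta\to1$.

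Steps 1, 2, and 4 complete the proof of Theorem 1. Steps 1, 4, and 5 complete the proof of Theorem 2. $\square$

### A.5 Proof of Theorem 3

*Part 1.* The functions $m/v$ and $1/v$ belong to $\mathcal H^s(C)$. Replace them on each bin by their Taylor polynomials of degree less than $s$. For large $J$, this changes $m$ and $v$ by $O(J^{-s})$, and so changes the law of $Y$ by $O(\sqrt nJ^{-s})$ in TV. In the modified model, $T^*$ is sufficient by the factorization theorem. Use the conditional law of $Y$ given $T^*$ in that model as the randomization.

*Part 2.* We use an information contraction argument of the kind developed for distributed estimation; see Barnes, Han, and Özgür (2020). Suppose that $b_n\le C_0n^{1/(2s)}$ along a subsequence. For a large fixed $M$, form $J=\lfloor n/k\rfloor$ blocks of size $k=\lfloor n^{1-1/(2s)}/M\rfloor$.

Perturb whichever function has smoothness $s$ as in (A.4), with bumps of width $k/n$. Leave any remaining observations unperturbed, and let $\omega$ be uniform. Put $\sigma^2=k(k/n)^{2s}$, so that $J\sigma^2\to M^{-2s}$. By (A.3), or its exact counterpart for means, the raw laws under $\omega$ and $-\omega$ are at distance at least $cM^{-s}-o(1)$.

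Let $\ell_j$ be the log likelihood ratio for $\omega_j$, and put $R_j=E(\omega_j\mid Y)=\tanh(\ell_j/2)$. The unconditional law of $\ell_j$ is symmetric, by reversal of the block. Bernstein's inequality gives

$$P(|\ell_j|>y)\le Ce^{-cy^2/\sigma^2},\qquad0\le y\le\sigma\sqrt k.$$

Hence $R_j1\{|\ell_j|\le\sigma\sqrt k\}$ is centered and sub-Gaussian with variance factor $C\sigma^2$. It differs from $R_j$ with probability at most $Ce^{-ck}$.

Put $V_j=(T_n,Y_{(1)},\ldots,Y_{(j-1)})$, and let $\mathrm I$ denote mutual information. Then

$$\mathrm I(\omega_j;V_j)\le E\{E(R_j\mid V_j)^2\}\lesssim\sigma^2\,\mathrm I(Y_{(j)};V_j)+e^{-ck}.$$

The first inequality bounds KL divergence by chi-squared divergence. The second applies the variational formula for KL divergence to the truncated variable.

Given the earlier blocks, the earlier signs are independent of $(\omega_j,T_n)$. The chain rule therefore gives

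$$\mathrm I(\omega;T_n)\le\sum_j\mathrm I(\omega_j;V_j)\lesssim\sigma^2\,\mathrm I(Y;T_n)+Je^{-ck}\le\sigma^2b_n+o(1).$$

By Pinsker's inequality, the laws of $T_n$ under $\omega$ and $-\omega$ are on average within $\{2\,\mathrm I(\omega;T_n)\}^{1/2}$ of each other. It follows that

$$2\delta(T_n)\ge M^{-s}\{c-C(C_0/M)^{1/2}\}-o(1),$$

where $c$ and $C$ do not depend on $M$. For large $M$ this contradicts $\delta(T_n)\to0$. $\square$
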